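# A Square-Root Law for Resilient Observation Selection with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sensors that feed a Gaussian-process predictor should remain useful when an adversary disables some of them. Existing approximation results fix the number of disabled sensors and compromise on accuracy. We ask what must be conceded in the number itself: if some $N$ sensors withstand $K$ removals, how many removals can an efficiently computed selection withstand? We assume that the sensors' correlation matrix has smallest eigenvalue at least a constant $\lambda>0$. Under the randomized Exponential Time Hypothesis, the worst-case answer is $\sqrt K$, up to polylogarithmic factors. A greedy algorithm with capped regression weights selects $N$ sensors that withstand $\Omega(\lambda\sqrt K)$ removals, with nearly the approximation factor $1-e^{-\lambda}$ known for the attack-free problem. Under the hypothesis, no polynomial-time algorithm retains a constant fraction of the optimal variance reduction against $\sqrt K(\log K)^{90}$ removals, even if $\lambda$ is close to 1 and $KN$ sensors may be used. The hard instances have $K=N^{o(1)}$. We prove the same square-root law for finding attacks, and we show how additional running time improves both algorithms.**

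## I. Introduction

An operator who monitors a road network or a power grid has to predict quantities of interest from a few sensors, some of which may be jammed. Laszka, Vorobeychik, and Koutsoukos [1] modeled this as a game. A designer selects $N$ Gaussian observations, an adversary removes $K$ of them, and the payoff is the posterior variance of a target variable. They proved that both players face NP-hard problems. They also gave a greedy heuristic, whose good performance they attributed to the objective being nearly submodular.

In many deployments the required accuracy is fixed, and the operator wants to tolerate as many failures as possible. This suggests approximating the *number of removals withstood*. To our knowledge, this question has not been studied for the model of [1].

We answer it for sensors with a *noise floor* $\lambda$, meaning that their correlation matrix has smallest eigenvalue at least $\lambda$. This holds whenever independent measurement noise makes up at least a $\lambda$ fraction of each sensor's variance. Without attacks, this assumption suffices for greedy selection to achieve a $1-e^{-\lambda}$ fraction of the optimal variance reduction [2].

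We show that nearly the same fraction of the optimum for $K$ removals can be secured against $\Omega(\lambda\sqrt K)$ removals. The reason is that a selection withstanding $K$ removals essentially supports a good predictor with all weights of order $1/\sqrt K$. Such predictors can be built greedily, and deleting $k$ of their terms changes them by $O(k/\sqrt K)$.

This last estimate looks crude, since it treats the deleted sensors as perfectly correlated. Our main result is that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm improves on it by more than a polylogarithmic factor in the worst case. The lower bound holds for every fixed $\lambda<1$, so the attack-free objective may have submodularity ratio arbitrarily close to 1.

Section II reviews earlier work, and Section III defines the problem. Section IV states the results, and Section V concludes. The proofs are in the appendices.

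## II. Related Work

### A. Resilient Selection

Orlin et al. [3] obtain a constant-factor approximation for monotone submodular objectives when $K=o(\sqrt N)$, with no loss in $K$. Bogunovic et al. [4] and Tzoumas et al. [5] treat non-submodular objectives. Their guarantees depend on further parameters, such as curvature or the subadditivity ratio. For regression, [4] bounds these through the condition number, which a noise floor does not control. Our algorithms need no bound on the largest eigenvalue. Corollary 1 shows that a noise floor alone cannot give a constant factor at the original $K$.

### B. Hardness of Attacks and Regression

Ye et al. [6] rule out constant-factor approximation of the estimation error in sensor selection and attack for Kalman filtering. Price et al. [7] prove that robust regression stays hard when the number of discarded equations is relaxed by any constant. Foster et al. [8] and Lin et al. [9] give bicriteria lower bounds for sparse regression. None of these works determines the achievable number of removals under a noise floor.

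### C. Techniques

Spreading weights to survive feature deletion appears in [10], and capping them is dual to Huber regression [11]. Lemma 2 uses the perceptron argument [12]. Lemma 3 adapts the proof of Elenberg et al. [13] to capped weights. Theorem 5 uses the truncated-sum method of Krause et al. [14].

Our reduction uses signed tables of partial assignments with consistent marginals, as in Dinur et al. [15]. It combines them with the lossless expanders of Guruswami, Umans, and Vadhan [16], in the linear form noted by Cheraghchi [17]. Berinde et al. [18] showed that such expanders nearly preserve the $\ell_1$ norm of sparse vectors.

## III. Problem Formulation

### A. Gaussian Process Regression

The target $Y$ and the possible observations $X_i$, $i\in\mathcal V$, are jointly Gaussian, and $n=|\mathcal V|$. Let $C\succeq\lambda I$ be the correlation matrix of the observations, and let $\rho$ be the vector of their correlations with $Y$. Write $\|w\|_C^2=w^\top Cw$ and

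$$\varphi(w)=2\rho^\top w-\|w\|_C^2 .$$

The fraction of variance explained by $\mathcal T\subseteq\mathcal V$ is

$$R(\mathcal T)=1-\sigma^2_{Y|\mathcal T}/\sigma_Y^2=\max_{\operatorname{supp}w\subseteq\mathcal T}\varphi(w).$$

### B. Resilient Observation Selection

For $1\le K<N\le n$, define

$$R_k(\mathcal S)=\min_{|\mathcal A|\le k}R(\mathcal S\setminus\mathcal A),\qquad \mathrm{OPT}_K=\max_{|\mathcal S|\le N}R_K(\mathcal S).$$

The problem of [1] is to attain $\mathrm{OPT}_K$. We look for $\mathcal S$ such that $R_k(\mathcal S)$ is comparable to $\mathrm{OPT}_K$, with $k$ as large as possible.

*Definition 1: Capped Value:* For $\tau>0$,

$$F_\tau(\mathcal S)=\max\{\varphi(w):\operatorname{supp}w\subseteq\mathcal S,\ \|w\|_\infty\le\tau\}.$$

An observation is *saturated* if its weight in the maximizer is $\pm\tau$.

Computing $F_\tau$ is a convex quadratic program. Inputs are rational covariance matrices, and we suppress the routine rounding of irrational parameters. Throughout, $\varepsilon\in(0,1/4)$.

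### C. Complexity Assumption

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $p$ variables in time $O(2^{\eta p})$. By Calabro et al. [19], rETH implies the same statement for formulas promised to have at most one satisfying assignment.

Our lower bounds cover randomized algorithms that succeed with probability $2/3$. We write

$$K^\dagger=\lfloor\sqrt K(\log_2K)^{90}\rfloor ,$$

and consider only $K$ large enough that $K^\dagger<K$. The exponent 90 is not optimized.

## IV. Analysis

### A. Attack Problem for a Given Selection

It is hard to tell a very resilient selection from one that is destroyed by about $\sqrt K$ removals.

**Theorem 1:** Assume rETH, and fix $\lambda\in(0,1)$ and $\delta\in(0,1/2)$. No polynomial-time algorithm, given $K$ and a selection $\mathcal S$ with noise floor $\lambda$, distinguishes $R_K(\mathcal S)\ge1-\delta$ from $R_{K^\dagger}(\mathcal S)\le\delta$.

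A quadratic increase in the attacker's budget does suffice. The attack essentially removes the saturated observations.

**Theorem 2:** Let $h>0$, and let $k,t\ge1$ be integers. Suppose that $\mathcal S$ has noise floor $\lambda$ and $R_k(\mathcal S)<(1-\varepsilon)h$. In time $n^{O(t^2)}$ times a polynomial in the input size, one can find $\mathcal A$ with

$$R(\mathcal S\setminus\mathcal A)<h,\qquad|\mathcal A|\le k+\frac{16k^2}{\lambda\varepsilon^2t^2}.$$

With $t=1$, this matches Theorem 1 up to polylogarithmic factors. With $t$ polylogarithmic in $K$, it solves the problem of Theorem 1 in quasi-polynomial time. Hence that problem is not NP-hard unless NP has quasi-polynomial algorithms, which is why we use rETH.

### B. Resilient Observation Selection Problem

*1) Computational Complexity:* Theorem 1 does not by itself make selection hard, since a designer might find a good selection without being able to verify it. The next theorem excludes this, even with many extra sensors.

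**Theorem 3:** Assume rETH, and fix $\lambda\in(0,1)$ and $\delta\in(0,1/2)$. No polynomial-time algorithm, on every instance with noise floor $\lambda$ and $\mathrm{OPT}_K\ge1-\delta$, returns a set $\mathcal S$ with

$$|\mathcal S|\le KN\qquad\text{and}\qquad R_{K^\dagger}(\mathcal S)\ge\delta .$$

This holds even for instances with $K=N^{o(1)}$.

Since $R_K\le R_{K^\dagger}$ and $\delta$ is arbitrary, we obtain the following for the original problem.

**Corollary 1:** Assume rETH, and fix a noise floor $\lambda<1$. Resilient observation selection has no polynomial-time constant-factor approximation, for either the posterior variance or the variance reduction.

On these instances, $R$ has submodularity ratio at least $\lambda$ [2], and $K$ lies in the range where submodular objectives admit a constant factor [3]. The submodular guarantee therefore does not survive any fixed relaxation of the ratio.

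*2) Greedy Algorithm for Resilient Selection:* The algorithm below never computes an attack. For a budget $N'\ge N$, put

$$\alpha=1-e^{-\lambda N'/N},\qquad k=\lfloor\varepsilon\sqrt{\alpha\lambda K}/6\rfloor .$$

*Definition 2: Capped Greedy Algorithm with Target $v$:*

1. Set $h\leftarrow\alpha v$, $\tau\leftarrow\sqrt{2v/(\lambda K)}$, and $\mathcal B\leftarrow\{i:\rho_i^2>h\}$.
2. If $|\mathcal B|>k$, return any $k+1$ elements of $\mathcal B$.
3. Set $\mathcal S\leftarrow\emptyset$. While $|\mathcal S|<N'$ and $\mathcal S\cup\mathcal B\ne\mathcal V$, add an element $i\notin\mathcal S\cup\mathcal B$ that maximizes $F_\tau(\mathcal S\cup\{i\})$.
4. If $F_\tau(\mathcal S)\ge h$, return $\mathcal S$. Otherwise, fail.

**Theorem 4:** On instances with noise floor $\lambda$, running this algorithm on a geometric grid of targets takes time polynomial in the input size and $1/\varepsilon$. It yields $\mathcal S$ with $|\mathcal S|\le N'$ and

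$$R_k(\mathcal S)\ge(1-2\varepsilon)\,\alpha\,\mathrm{OPT}_K .$$

For $N'=N$, we have $\alpha=1-e^{-\lambda}\ge\lambda/2$, so $k\ge\lfloor\varepsilon\lambda\sqrt K/9\rfloor$. For $N'=\lceil(N/\lambda)\ln(1/\varepsilon)\rceil$, the guarantee is at least $(1-3\varepsilon)\mathrm{OPT}_K$.

### C. Trading Time for Resilience

With more time and more sensors, the designer can also pass $\sqrt K$.

**Theorem 5:** Let $t\ge1$ be an integer, and let $k=\lfloor\varepsilon\min\{t\sqrt{\lambda K}/4,\ K\}\rfloor$. On instances with noise floor $\lambda$, one can find $\mathcal S$ with

$$|\mathcal S|\le\Big\lceil\frac N\lambda\Big(t^2\ln(2n+1)+\ln\frac1\varepsilon\Big)\Big\rceil,\qquad R_k(\mathcal S)\ge(1-4\varepsilon)\mathrm{OPT}_K,$$

in time $n^{O(t^2)}$ times a polynomial in the input size and $1/\varepsilon$.

## V. Conclusion

For sensors with a constant noise floor, resilience against $K$ removals can be converted efficiently into resilience against $\Omega(\sqrt K)$ removals, at a constant-factor loss in variance reduction. Under rETH, the exponent $1/2$ is optimal, and the attacker faces the same quadratic gap. These are worst-case results, and we have not evaluated the algorithms experimentally. Our hard instances have $K=n^{o(1)}$, and it remains open whether the exponent is also optimal when $K$ is polynomial in $n$.

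## Appendix A: Analysis of the Algorithms

We use the identity

$$\varphi(w+z)=\varphi(w)+2g^\top z-\|z\|_C^2,\qquad g=\rho-Cw. \tag{1}$$

**Lemma 1:** Let $\mathcal A$ be the saturated set for $F_\tau(\mathcal S)$. Then $R(\mathcal S\setminus\mathcal A)\le F_\tau(\mathcal S)$ and $\lambda\tau^2|\mathcal A|\le F_\tau(\mathcal S)$. Consequently, for every integer $j\ge0$,

$$F_\tau(\mathcal S)\ge\min\{R_j(\mathcal S),\ \lambda\tau^2(j+1)\}.$$

*Proof:* Let $w$ be the maximizer. The caps outside $\mathcal A$ are inactive, so by concavity $w$ remains optimal when they are dropped. The enlarged feasible set contains every vector supported on $\mathcal S\setminus\mathcal A$. This proves the first inequality.

Shrinking $w$ is feasible, so optimality gives $\rho^\top w\ge\|w\|_C^2$. Hence $\varphi(w)\ge\|w\|_C^2\ge\lambda\tau^2|\mathcal A|$. The last claim follows by considering whether $|\mathcal A|\le j$. ∎

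Given $h$ and $t$, put $s=\sqrt h/t$. Let $\mathcal U$ be the set of sums of at most $t^2$ vectors of the form $\pm se_i$, so that $|\mathcal U|\le(2n+1)^{t^2}$. For $u\in\mathcal U$, define

$$\mathcal B(u)=\{i:|\rho_i-(Cu)_i|>s\}.$$

**Lemma 2:** If $R_k(\mathcal S)\le h$, then some $u\in\mathcal U$ satisfies $|\mathcal S\cap\mathcal B(u)|\le k$ and, for all $\tau>0$,

$$F_\tau(\mathcal S\setminus\mathcal B(u))\le R_k(\mathcal S)+4k\tau s .$$

If $t=1$, one can take $u=0$.

*Proof:* Let $\mathcal A$ be an optimal attack, and let $w^*$ be the optimal weights on $\mathcal S\setminus\mathcal A$. Then $\|w^*\|_C^2=R_k(\mathcal S)\le h$, and $g=\rho-Cw^*$ vanishes on $\mathcal S\setminus\mathcal A$.

Start from $u=0$. While some coordinate $i$ of $C(w^*-u)$ exceeds $s$ in absolute value, add $se_i$ to $u$ with the sign of that coordinate. Since $C_{ii}=1$, each step decreases $\|w^*-u\|_C^2$ by more than $s^2$. Thus there are at most $t^2$ steps. If $t=1$, there are none, by the Cauchy–Schwarz inequality.

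At the end, $|g_i-(\rho_i-(Cu)_i)|\le s$ for all $i$. Therefore $\mathcal S\cap\mathcal B(u)\subseteq\mathcal A$, and $|g_i|\le2s$ outside $\mathcal B(u)$. Let $w$ be feasible for $F_\tau(\mathcal S\setminus\mathcal B(u))$. Using (1) and $g^\top w^*=0$,

$$\varphi(w)\le\varphi(w^*)+2\sum_{i\in\mathcal A\setminus\mathcal B(u)}g_iw_i\le R_k(\mathcal S)+4k\tau s.\qquad∎$$

**Lemma 3:** For all sets $\mathcal S$ and $\mathcal T$,

$$\sum_{i\in\mathcal T}\big[F_\tau(\mathcal S\cup\{i\})-F_\tau(\mathcal S)\big]\ge\lambda\big[F_\tau(\mathcal S\cup\mathcal T)-F_\tau(\mathcal S)\big].$$

*Proof:* Let $w$ and $w+z$ be the maximizers for $\mathcal S$ and $\mathcal S\cup\mathcal T$, and let $g=\rho-Cw$. Optimality of $w$ in each coordinate gives $g_iz_i\le0$ for $i\in\mathcal S$. By (1),

$$F_\tau(\mathcal S\cup\mathcal T)-F_\tau(\mathcal S)\le\sum_{i\in\mathcal T\setminus\mathcal S}(2g_iz_i-\lambda z_i^2).$$

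For $i\in\mathcal T\setminus\mathcal S$, the vector $w+\lambda z_ie_i$ is feasible for $\mathcal S\cup\{i\}$. It improves on $w$ by $\lambda(2g_iz_i-\lambda z_i^2)$. Summing over $i$ proves the claim. ∎

**Proof of Theorem 2:** Put $\tau=\varepsilon t\sqrt h/(4k)$. By Lemma 2, enumerating $\mathcal U$ finds $u$ with $|\mathcal S\cap\mathcal B(u)|\le k$ and $F_\tau(\mathcal S\setminus\mathcal B(u))<h$. Remove $\mathcal S\cap\mathcal B(u)$ and the saturated observations of this program. By Lemma 1, the remaining value is below $h$, and at most $h/(\lambda\tau^2)=16k^2/(\lambda\varepsilon^2t^2)$ observations are saturated. ∎

**Proof of Theorem 4:** We first show that every returned set has $R_k(\mathcal S)\ge(1-\varepsilon)h$. This is clear in Step 2. In Step 4, suppose that $R_k(\mathcal S)\le h$. For $t=1$, we have $\mathcal B(0)=\mathcal B$, which is disjoint from $\mathcal S$. Lemma 2 gives

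$$h\le F_\tau(\mathcal S)\le R_k(\mathcal S)+4k\tau\sqrt h\le R_k(\mathcal S)+\varepsilon h,$$

because $4k\tau\le\frac{2\sqrt2}{3}\varepsilon\sqrt h$.

Next, we show that the algorithm does not fail when $v\le\mathrm{OPT}_K$. Let $\mathcal S^*$ be optimal. If Step 3 is reached, then $|\mathcal B|\le k\le K/2$, and so $R_{K-k}(\mathcal S^*\setminus\mathcal B)\ge v$. Lemma 1 gives $F_\tau(\mathcal S^*\setminus\mathcal B)\ge v$. By Lemma 3, each greedy step closes at least a $\lambda/N$ fraction of the remaining gap to $v$. Hence $F_\tau(\mathcal S)\ge\alpha v$ at the end.

Finally, let $v_0$ be the $(K+1)$-th largest value of $\rho_i^2$. Selecting the top $K+1$ observations shows that $\mathrm{OPT}_K\ge v_0$. Attacking the top $K$ shows that $\mathrm{OPT}_K\le Nv_0/\lambda$. The case $v_0=0$ is trivial. Otherwise, try all targets $v_0(1-\varepsilon)^{-j}$ in this interval, and keep the largest successful one. It is at least $(1-\varepsilon)\mathrm{OPT}_K$. ∎

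**Proof of Theorem 5:** For a target $v$, put $h=v$ and $\tau=\sqrt{v/(\lambda K)}$. Define

$$f_u(\mathcal S)=F_\tau(\mathcal S\setminus\mathcal B(u))+\frac vK|\mathcal S\cap\mathcal B(u)|,\qquad\Psi(\mathcal S)=\sum_{u\in\mathcal U}\big(v-f_u(\mathcal S)\big)_+ .$$

Minimize $\Psi$ greedily for the stated number of steps, and accept if $\Psi\le\varepsilon v$.

Suppose that $v\le\mathrm{OPT}_K$, and let $\mathcal S^*$ be optimal. Then $f_u(\mathcal S^*)\ge v$ for every $u$. This is immediate if $j=|\mathcal S^*\cap\mathcal B(u)|\ge K$. Otherwise, it follows from Lemma 1 with $K-j$ removals.

Each $f_u$ is monotone and satisfies the inequality of Lemma 3. Hence, if $\Delta=v-f_u(\mathcal S)>0$,

$$\sum_{i\in\mathcal S^*}\min\{\Delta,\ f_u(\mathcal S\cup\{i\})-f_u(\mathcal S)\}\ge\lambda\Delta .$$

Summing over $u$ shows that each step multiplies $\Psi$ by at most $1-\lambda/N$. Since $\Psi(\emptyset)=|\mathcal U|v$, the run accepts.

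For any accepted set with $R_k(\mathcal S)\le v$, Lemma 2 provides $u$ with

$$(1-\varepsilon)v\le f_u(\mathcal S)\le R_k(\mathcal S)+4k\tau s+kv/K\le R_k(\mathcal S)+2\varepsilon v .$$

So every accepted set has $R_k(\mathcal S)\ge(1-3\varepsilon)v$. The grid from the previous proof completes the argument. ∎

## Appendix B: Proofs of the Lower Bounds

We first encode a formula as a linear system. A satisfying assignment gives a 0/1 solution with only $\ell$ ones. Conversely, any solution with at most $L$ entries above a threshold near $1/L$ yields a satisfying assignment, where $L$ is much larger than any power of $\ell$. We then observe each entry with about $L$ sensors. This makes the two attack costs about $L$ and $L^2$.

Let the 3-CNF formula have $d^2$ variables, with $d$ sufficiently large. Any padding variables are fixed by unit clauses. We view assignments as matrices $M\in\mathbb F_2^{d\times d}$. Put

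$$m=\lceil\sqrt d\rceil,\qquad L=2^m,\qquad\gamma=d^{-4},\qquad\theta=\gamma/(4L).$$

Let $q\in[d^{10},2d^{10})$ be a power of two, and let $r=m\log_2q$.

An unmarked norm is the $\ell_1$ norm. For a map $\pi$ between finite sets, $\pi\mu$ denotes the vector obtained by summing $\mu$ over the fibers of $\pi$. We have $\|\pi\mu\|\le\|\mu\|$, with equality if $\pi$ is injective on the support of $\mu$.

### 1) Hash Functions

Fix an irreducible polynomial $E$ of degree $d$ over $\mathbb F_q$. Identify $\mathbb F_2^d$ with the polynomials of degree less than $d$ with coefficients in $\mathbb F_2$. For $a\in\mathbb F_q$, define

$$H_af=\big((f^{2^j}\bmod E)(a)\big)_{0\le j<m}.$$

This map is $\mathbb F_2$-linear, so we regard $H_a$ as an $r\times d$ binary matrix. By [16, Theorem 3.3], with its parameter $h=2$, every set $Z$ of at most $2^m$ polynomials satisfies

$$\sum_a|H_a(Z)|\ge\big(q-(d-1)m\big)|Z| .$$

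Thus, for uniformly random $a$,

$$\mathbb E|H_a(Z)|\ge(1-d^{-8})|Z|. \tag{2}$$

**Lemma 4:** Let $\mu$ be a real vector indexed by $j$-tuples of elements of $\mathbb F_2^d$, with $j\le d$ and at most $L$ nonzero entries. For each $a$, one can set some entries to zero so that componentwise application of $H_a$ is injective on the remaining support. The expected $\ell_1$ mass removed is at most $d^{-7}\|\mu\|$.

*Proof:* First let $j=1$. Order the support by decreasing $|\mu|$, and discard each point that has the same hash as an earlier point. By (2), the expected number discarded among the first $i$ points is at most $d^{-8}i$. Summation by parts bounds the expected discarded mass by $d^{-8}\|\mu\|$.

For general $j$, apply this to each of the $j$ marginals of $|\mu|$, and discard every tuple that has a discarded component. ∎

### 2) The Linear System

A *table* is a real vector indexed by *labels*. Below, $I$ ranges over sets of three rows, $i$ over rows, and $a,b$ over $\mathbb F_q$.

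| Table | Labels | Label of the assignment $M$ |
|---|---|---|
| $\mathrm{Row}_{I,a}$ | $(P,P')\in\mathbb F_2^{3\times d}\times\mathbb F_2^{r\times d}$ | $(M_I,\ H_aM)$ |
| $\mathrm{Col}_b$ | $W\in\mathbb F_2^{d\times r}$ | $MH_b^\top$ |
| $\mathrm{Mix}_{I,a,b}$ | $\mathbb F_2^{3\times r}\times\mathbb F_2^{r\times r}$ | $(M_IH_b^\top,\ H_aMH_b^\top)$ |
| $\mathrm{Out}_{i,a,b}$ | $\mathbb F_2^{1\times d}\times\mathbb F_2^{r\times r}$ | $(M_i,\ H_aMH_b^\top)$ |
| $\mathrm{One}$ | a single label | that label |

From $\mathrm{Row}_{I,a}$, we delete every label whose first component $P$ violates a clause with all its variables in the rows $I$. The tables are joined by the following maps, which we call *links*:

- $\mathrm{Row}_{I,a}\to\mathrm{Mix}_{I,a,b}$, by $(P,P')\mapsto(PH_b^\top,P'H_b^\top)$;
- $\mathrm{Col}_b\to\mathrm{Mix}_{I,a,b}$, by $W\mapsto(W_I,H_aW)$;
- $\mathrm{Row}_{I,a}\to\mathrm{Out}_{i,a,b}$ for $i\in I$, by $(P,P')\mapsto(P_i,P'H_b^\top)$, where $P_i$ is the row of $P$ corresponding to $i$;
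- $\mathrm{Col}_b\to\mathrm{One}$.

Each table has at most $2^{(r+3)d}$ labels. By repeatedly pairing labels within fibers, we factor each link into at most $d^2$ *steps*, each of which is at most two-to-one. Each intermediate label set gets a new table, private to its link.

Let $\mathcal J$ be the set of all table entries, and let $\ell$ be the number of tables. Then

$$\ell=O(d^5q^2)=O(d^{25}),\qquad 2^d\le|\mathcal J|\le2^{O(d^{3/2}\log d)}.$$

Let $\mathcal L\subseteq\mathbb R^{\mathcal J}$ be the affine space defined by two requirements. The entry of $\mathrm{One}$ equals 1, and for every step $\pi$, the target table equals $\pi$ applied to the source table.

A satisfying assignment $M$ gives a point $x^M\in\mathcal L$ with exactly $\ell$ ones and zeros elsewhere: put a one at the label of $M$ in each table.

Call an entry of $x$ *heavy* if its absolute value exceeds $\theta$.

**Lemma 5:** Suppose that $x\in\mathcal L$ has at most $L$ heavy entries. Then there are a satisfying assignment $M$ and seeds $a,b$ such that, for every $i$, the entry of $\mathrm{Out}_{i,a,b}$ at the label of $M$ is heavy.

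*Proof:* *Truncation.* Set every entry that is not heavy to zero. Each equation of a step involves at most three entries. If none of them is heavy, the equation still holds. Otherwise, it is violated by at most $2\theta$. Within one link, each entry occurs in at most two equations. Hence the truncated tables satisfy every link up to $\ell_1$ error $4L\theta=\gamma$. From now on, all tables are truncated.

*Choice of seeds.* Apply Lemma 4 to each $\mathrm{Row}_{I,a}$, hashing its $r+3$ rows by $H_b$. Apply it also to $\mathrm{Col}_b$, hashing its $r$ columns by $H_a$. In both cases, the hashing seed is independent of the table.

For random $(a,b)$, the sum of the relative losses of these at most $d^3$ tables has expectation at most $\gamma$. Fix $(a,b)$ for which the sum is at most $\gamma$.

Write $\mu_I$, $\nu$, and $o_i$ for $\mathrm{Row}_{I,a}$, $\mathrm{Col}_b$, and $\mathrm{Out}_{i,a,b}$. Let $\mu_I'$ and $\nu'$ be the restrictions given by Lemma 4. Denote the first three kinds of links by $\pi_I$, $\kappa_I$, and $\pi_{I,i}$, respectively. Then $\pi_I$ is injective on the support of $\mu'_I$, and $W\mapsto H_aW$ is injective on the support of $\nu'$.

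*Comparison of norms.* Put $\Lambda=\|\nu\|$. The link to $\mathrm{One}$ gives $\Lambda\ge1-\gamma\ge1/2$. Injectivity and the two links to $\mathrm{Mix}_{I,a,b}$ give

$$(1-2\gamma)\|\mu_I\|\le\|\pi_I\mu_I\|\le\|\kappa_I\nu\|+2\gamma\le\Lambda+2\gamma ,$$

so $\|\mu_I\|\le2\Lambda$. Consequently, each of the error vectors

$$e_I=\pi_I\mu_I'-\kappa_I\nu',\qquad e_{I,i}=\pi_{I,i}\mu'_I-o_i\quad(i\in I)$$

has norm at most $3\gamma\Lambda+2\gamma\le7\gamma\Lambda$. There are at most $d^3$ such vectors. Their total norm is therefore at most $7\Lambda/d<\|\nu'\|$.

*Decoding.* Define the *anchor* of a label as follows: $P'H_b^\top$ for a Row label, $H_aW$ for a Col label, and the second component for a Mix or Out label. The three kinds of links preserve anchors.

Distinct labels in the support of $\nu'$ have distinct anchors. By averaging, there is such a label $W$, with value $\beta=\nu'(W)$ and anchor $y$, for which the total error mass on labels with anchor $y$ is less than $|\beta|$.

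Restrict all vectors to the anchor $y$. Then $\kappa_I\nu'$ is a single atom of value $\beta$ at $(W_I,y)$. Hence $\pi_I\mu_I'$ is nonzero there. By injectivity, exactly one label $(P^I,\cdot)$ in the support of $\mu_I'$ maps to $(W_I,y)$. Moreover, $\mu'_I$ is at distance $\|e_I\|$ from the atom of value $\beta$ at this label.

It follows that $o_i$ is within distance

$$\|e_I\|+\|e_{I,i}\|<|\beta|$$

of the atom of value $\beta$ at $(P^I_i,y)$. Two distinct atoms of value $\beta$ are at distance $2|\beta|$. So $P^I_i$ is the same for all $I$ containing $i$, and we call it $M_i$. Also, $o_i(M_i,y)\ne0$, so this entry is heavy.

The matrix $M$ with rows $M_i$ has $M_I=P^I$ for every $I$. Every clause lies within some three rows, so $M$ satisfies the formula. Finally, $P^IH_b^\top=W_I$ for all $I$, which gives $MH_b^\top=W$ and $y=H_aMH_b^\top$. ∎

### 3) The Gaussian Instance

Let $x^\circ$ be the point of $\mathcal L$ with least Euclidean norm. If $\mathcal L$ is empty or $\|x^\circ\|_2^2>\ell$, the formula is unsatisfiable, and we stop.

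Otherwise, let $Y$ be a centered Gaussian with variance $1/(d\ell)$. Let $\Gamma$ be an independent standard Gaussian vector on the linear space $\mathcal L-x^\circ$, and set

$$\Xi=Yx^\circ+\Gamma .$$

Every coordinate of $\Xi$ has variance at most 2. A *sensor on entry $j$* reads $\Xi_j$ plus independent Gaussian noise. All noise variances will be at least $d$, so the noise floor is at least $d/(d+2)\ge\lambda$. The covariances are rational, and they are computable by linear algebra in time polynomial in the number of sensors.

For a set $\mathcal T$ of sensors, let $p_j$ be the sum of the inverse noise variances of its sensors on entry $j$. Define

$$Q(\mathcal T)=\min_{x\in\mathcal L}\Big\{\|x-x^\circ\|_2^2+\sum_jp_jx_j^2\Big\}. \tag{3}$$

The posterior precision form of $(Y,\Gamma)$ at $(y,z)$ is $d\ell y^2+\|z\|_2^2+\sum_jp_j(yx_j^\circ+z_j)^2$. Minimizing over $z$ at $y=1$ gives the marginal precision of $Y$, which is $d\ell+Q(\mathcal T)$. Hence

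$$Q(\mathcal T)\ge d^2\ell\ \Rightarrow\ R(\mathcal T)\ge1-\tfrac1d,\qquad Q(\mathcal T)\le2\ell\ \Rightarrow\ R(\mathcal T)\le\tfrac2d. \tag{4}$$

Place $D$ *strong* sensors, each with noise variance $d$, on every entry, where

$$D=64d^{11}\ell L,\qquad K=DL/4=16d^{11}\ell L^2 .$$

We record two facts.

**(a)** *Suppose that all strong sensors are selected and at most $K$ are removed. Then every $x$ with more than $L$ heavy entries has cost at least $d^2\ell$ in (3).*

At most $L/2$ entries lose more than half of their strong sensors. So the cost is at least $(L/2)(D/2)\theta^2/d=d^2\ell$.

**(b)** *If $M$ is satisfying, all strong sensors on the support of $x^M$ can be removed with at most $K^\dagger$ removals. Moreover, $\|x^M-x^\circ\|_2^2\le\ell$.*

There are $\ell D$ such sensors, and $(\ell D)^2/K=256d^{11}\ell^3=O(d^{86})$. Since $\log_2K\ge2\sqrt d$, this gives $\ell D\le K^\dagger$. The second claim holds because $x^\circ$ is orthogonal to $x^M-x^\circ$.

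**Proof of Theorem 1:** Let $\mathcal S$ consist of all strong sensors. If the formula is unsatisfiable, then by Lemma 5 every $x\in\mathcal L$ has more than $L$ heavy entries. Fact (a) and (4) give $R_K(\mathcal S)\ge1-1/d$. If the formula is satisfiable, then (b) and (4) give $R_{K^\dagger}(\mathcal S)\le2/d$.

The instance can be built in time $2^{O(d^{3/2}\log d)}$. A polynomial-time distinguisher would therefore decide 3-SAT on $d^2$ variables in time $2^{o(d^2)}$, contradicting rETH. ∎

**Proof of Theorem 3:** Suppose that the formula has exactly one satisfying assignment $M$. We use the assumed selection algorithm to obtain a short list of candidates for each row of $M$.

Fix a row $i$, and put

$$G=D|\mathcal J|\ge2K,\qquad N=(q^2+1)G .$$

In addition to the strong sensors, place $G$ *weak* sensors on every entry of every table $\mathrm{Out}_{i,a,b}$. Each has noise variance $dG/(2K)\ge d$. Since $\log K=O(\sqrt d)$ and $\log_2N\ge d$, we have $K=N^{o(1)}$.

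*A resilient selection exists.* Select all strong sensors, together with the weak sensors on the $q^2$ entries of these tables where $x^M$ equals 1. These are $N$ sensors in total. Consider any attack of size at most $K$ and any $x\in\mathcal L$.

If $x$ has more than $L$ heavy entries, then (a) applies. Otherwise, Lemma 5 and the uniqueness of $M$ show that one of the $q^2$ entries is heavy. At least $G/2$ weak sensors survive on it, and they contribute at least $(K/d)\theta^2=d^2\ell$ to (3). By (4), $\mathrm{OPT}_K\ge1-1/d\ge1-\delta$.

*A good output reveals $M_i$.* Let $|\mathcal S|\le KN$ and $R_{K^\dagger}(\mathcal S)\ge\delta$. Call a row vector *popular* if $\mathcal S$ contains more than $G/K$ weak sensors on labels having that vector as their first component. At most $K^2(q^2+1)=2^{O(\sqrt d)}$ vectors are popular.

Suppose that $M_i$ is not popular. Apply the attack in (b), and evaluate (3) at $x^M$. This gives

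$$Q\le\ell+\frac GK\cdot\frac{2K}{dG}\le2\ell .$$

By (4), the surviving sensors have $R\le2/d<\delta$, a contradiction. Hence $M_i$ is popular.

*Recovering $M$.* For each row $i$, run the algorithm $O(\log d)$ times with its polynomial time bound. Discard outputs larger than $KN$, and collect the popular vectors of the others. With probability at least $2/3$, each of the $d$ lists contains the corresponding row of $M$.

Now test all $2^{O(d^{3/2})}$ matrices formed from the lists, and accept only if one satisfies the formula. This procedure never accepts an unsatisfiable formula, and it runs in time $2^{O(d^{3/2}\log d)}=2^{o(d^2)}$. By [19], this contradicts rETH. ∎
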